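# Counting the Linear Pieces of POMDP Value Functions: Nearly Tight Single-Exponential Bounds in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal value function of a finite-horizon partially observable Markov decision process (POMDP) is a maximum of linear functions, called $\alpha$-vectors, and their number governs the cost of exact planning. The classical bound on this number is doubly exponential in the horizon, while the growth seen in practice is often singly exponential. We determine the worst case up to a constant factor per state and time step. With $S$ states, $A$ actions, $Z$ observations and horizon $T$, at most $A(eAZ)^{(S-1)(T-1)}$ vectors are ever needed, for arbitrary real probabilities and rewards. A matching construction gives the exact order of growth in $A$ and $Z$, and the exact maximum for two states. We also construct one stationary POMDP that needs $(AZ)^{(S-3)(T-S+3)}$ vectors at every horizon $T\ge S-3$. As a consequence, for a fixed number of states, exact value iteration takes time polynomial in the size of the search tree, and an optimal action can be found polynomially faster than that tree can be traversed.

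## 1 Background

POMDPs are the standard model for decision making and reinforcement learning when the state is hidden. The agent summarizes its past by a belief, which is a probability distribution over the states. Smallwood and Sondik (1973) showed that the optimal finite-horizon value is a convex, piecewise-linear function of the belief. Exact solvers compute its linear pieces by dynamic programming and discard the unnecessary ones after each step (Cassandra et al., 1997; Kaelbling et al., 1998).

The difficulty is the number of pieces. With $A$ actions and $Z$ observations, one step turns $n$ pieces into $An^Z$ candidates. Iterating gives a bound that is doubly exponential in the horizon, and this is commonly quoted as the worst case (Pineau et al., 2006; Krishnamurthy, 2015, Section 2.5). Pineau et al. also remark that, after pruning, the growth often appears to be only singly exponential in practice.

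Known hardness results do not explain this gap. The PSPACE-hardness of planning (Papadimitriou and Tsitsiklis, 1987) and the examples in which a single step has exponentially large output (Littman et al., 1995) both let the number of states grow. To our knowledge, the worst-case number of pieces as a function of all four parameters has not been determined. That is the problem we address.

## 2 The Size of a Value Function

Throughout, $S,A,Z\ge2$ are the numbers of states, actions and observations, and $\gamma\in(0,1]$ is a discount factor. When $t$ steps remain, action $a$ in state $s$ earns the reward $r_{t,a}(s)$ and leads to state $s'$ with probability $P_{t,a}(s,s')$. The new state then emits observation $o$ with probability $E_{t,a}(o\mid s')$. The model is *stationary* if these quantities do not depend on $t$.

Put $M_{t,a,o}(s,s')=P_{t,a}(s,s')E_{t,a}(o\mid s')$. We write beliefs as row vectors $b\in\mathbb R_{\ge0}^S$ and leave them unnormalized. The optimal value functions are given by $V_0=0$ and

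$$
V_t(b)=\max_a Q_{t,a}(b),\qquad Q_{t,a}(b)=b\cdot r_{t,a}+\gamma\sum_o V_{t-1}(bM_{t,a,o}). \tag{1}
$$

### 2.1 From Policy Trees to Linear Pieces

A deterministic $T$-step policy assigns an action to every observation sequence of length less than $T$. There are $A^{(Z^T-1)/(Z-1)}$ such policy trees. The value of each is linear in $b$, and $V_T$ is the maximum of these values.

Most of the trees may be unnecessary. There is a unique smallest set $\Gamma_T\subset\mathbb R^S$ such that

$$
V_T(b)=\max_{\alpha\in\Gamma_T}\alpha\cdot b\qquad\text{for all }b\in\mathbb R_{\ge0}^S .
$$

Its elements are the *$\alpha$-vectors*. We denote by $N(S,A,Z,T)$ the largest value of $|\Gamma_T|$ over all POMDPs of the given size. This number does not depend on $\gamma$, which can be absorbed into the rewards. It is also unchanged if rewards must lie in $[0,1]$, since shifting and scaling all rewards preserves $|\Gamma_T|$.

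### 2.2 Counting the Pieces

A maximum of value functions corresponds to a union of their sets of $\alpha$-vectors, and a sum corresponds to a Minkowski sum. H. Zhang (2010) analyzed (1) in these geometric terms. The same calculus describes ReLU networks (L. Zhang et al., 2018; Piwek et al., 2023).

Existing counting methods give three bounds.

1. In fixed dimension, a Minkowski sum has polynomially many vertices (Gritzmann and Sturmfels, 1993). For $S\ge3$ the polynomial is nonlinear in the size of the summands, so applying it at every step still gives a doubly exponential bound.
2. One can unroll (1) into a network and count regions layer by layer, as for deep networks (Raghu et al., 2017; Montúfar et al., 2022). Depth $i$ contributes at most $A^2(AZ)^i$ hyperplanes per region. This gives $(AZ)^{O(ST^2)}$.
3. Suppose $\gamma=1$, the rewards lie in $[0,1]$, and all rewards and entries of $M_{t,a,o}$ are multiples of $1/R$. Counting lattice points gives $(TR^T+1)^S$. Integrality is used in a related way for graphical models by Elizalde and Woods (2007).

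The last two bounds already rule out doubly exponential growth for fixed $S$. However, the second is superpolynomial in the size $(AZ)^T$ of the search tree. The third depends on numerical precision and gives no bound on $N$.

### 2.3 Contributions

- We prove that every POMDP satisfies $|\Gamma_T|\le A(eAZ)^{(S-1)(T-1)}$. The exponent is linear in the horizon and independent of precision.
- We give upper and lower bounds on $N(S,A,Z,T)$ that differ by a factor of at most $(8e^T)^{S-1}$, whatever $A$ and $Z$ are. They determine $\log N$ up to an absolute constant factor for all parameter values. We find $N$ exactly when $S=2$ and when $S>Z^{T-1}$.
- We show that a single stationary POMDP attains nearly the same growth rate, at the cost of two states.
- We derive bounds on the running time of exact planning and on the decision boundary of the optimal policy.

## 3 Piece Count of POMDP Value Functions

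The main idea is to change the quantity used in the induction. We bound the number of pieces in a *sum of $S-1$ value functions*, and this quantity satisfies a linear recursion. Short proofs are given here and the others are in the appendix.

We use the notation

$$
d=S-1,\qquad D=\min\{d,Z^{T-1}\},\qquad m=\lceil\log_Z D\rceil,\qquad K=\sum_{i=0}^{T-1}\min\{d,Z^i\}.
$$

Note that $m\le T-1$ and $K=\frac{Z^m-1}{Z-1}+D(T-m)$.

### 3.1 Maxima and Sums

Let $\Omega\subseteq\mathbb R^d$ be nonempty, open and convex. All functions in this subsection are maxima of finitely many affine functions.

**Definition 1.** A *piece* of $f$ on $\Omega$ is an affine function $\ell$ that agrees with $f$ on a nonempty open subset of $\Omega$. Its *cell* is the interior of $\{x\in\Omega: f(x)=\ell(x)\}$. The number of pieces is denoted by $\#f$.

The cells are convex and pairwise disjoint, and their union is dense in $\Omega$. If $\Omega$ is the relative interior of the belief simplex, then $\#V_T=|\Gamma_T|$.

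**Proposition 2.**

1. $\#\max(f_1,\dots,f_n)\le\sum_i\#f_i$.
2. The pieces of $f_1+\dots+f_n$ are in bijection with the tuples $(\ell_1,\dots,\ell_n)$ of pieces of $f_1,\dots,f_n$ whose cells have a common point.

*Proof.* A piece of the maximum agrees on some open set with a piece of some $f_i$. This proves the first claim.

A tuple whose cells meet gives the piece $\sum_i\ell_i$ of the sum, and the intersection of those cells lies in the cell of that piece. Conversely, on a cell of the sum, each $f_i$ equals an affine function minus a convex function. It is therefore both convex and concave there, so it is affine. Hence every cell of the sum comes from exactly one tuple. ∎

In particular $\#(f+g)\ge\#f$, with equality when $g$ is affine. If the summands depend on disjoint sets of variables and the domain is a product, their piece counts multiply.

The next proposition says that a long sum is controlled by its short subsums. For polytopes in general position, exact relations of this kind are due to Weibel (2012); see also Montúfar et al. (2022). We give a direct proof that allows degeneracies, using the standard connection between Helly's theorem and lexicographic minima (Amenta, 1994).

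**Proposition 3.** If $n\ge d$, then

$$
\#\sum_{i=1}^n f_i\ \le\ \sum_{I\subseteq\{1,\dots,n\},\ |I|=d}\ \#\sum_{i\in I}f_i .
$$

*Proof.* Choose one witness point in each cell of the full sum. For each piece $\ell$ of $f_i$, let $C_{i,\ell}$ be the convex hull of the witnesses that lie in the cell of $\ell$. These sets are compact and convex. For fixed $i$ they are pairwise disjoint, because they lie in different cells of $f_i$.

Take a piece of the full sum, with tuple $(\ell_1,\dots,\ell_n)$. The set $\bigcap_iC_{i,\ell_i}$ contains its witness, so it has a lexicographically smallest point $p$. The set $L=\{x:x<_{\rm lex}p\}$ is convex, and the sets $L,C_{1,\ell_1},\dots,C_{n,\ell_n}$ have no common point. By Helly's theorem, some $d+1$ of them have no common point. One of these is $L$, since all the others contain $p$. Hence there is a set $I$ of $d$ indices such that $p$ is the lexicographically smallest point of $\bigcap_{i\in I}C_{i,\ell_i}$.

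Label the piece by $I$ and $(\ell_i)_{i\in I}$. The label determines $p$. By disjointness, $p$ determines the whole tuple. So distinct pieces have distinct labels. By Proposition 2, at most $\#\sum_{i\in I}f_i$ labels use a given $I$. ∎

### 3.2 Value Iteration on Several Summands

From now on $\Omega$ is the relative interior of the belief simplex, unless another domain is specified.

**Definition 4.** Let $\mathcal F_0=\{0\}$. Let $\mathcal F_t$ consist of all functions

$$
\max_{1\le a\le A}\Big(\ell_a+\sum_{o=1}^Z f_{a,o}\Big),\qquad \ell_a\text{ affine},\quad f_{a,o}\in\mathcal F_{t-1}.
$$

Let $W_t(n)$ be the largest number of pieces of a sum of $n$ members of $\mathcal F_t$.

By (1) and induction, $b\mapsto V_t(bM)$ belongs to $\mathcal F_t$ for every nonnegative matrix $M$. Here $\gamma$ is absorbed into $M$ by homogeneity. In particular $|\Gamma_T|\le W_T(1)$. Also, $W_0(n)=1$, and $W_t(n)$ is nondecreasing in $n$.

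**Proposition 5.** For $t\ge1$,

$$
W_t(n)\le A^n\,W_{t-1}(nZ)\quad\text{for all }n,\qquad\qquad W_t(n)\le\binom nd W_t(d)\quad\text{for }n\ge d.
$$

*Proof.* Addition distributes over maxima:

$$
\sum_{j=1}^n\max_a\Big(\ell_{j,a}+\sum_o f_{j,a,o}\Big)=\max_{a_1,\dots,a_n}\Big(\sum_j\ell_{j,a_j}+\sum_{j,o}f_{j,a_j,o}\Big).
$$

The right side is a maximum of $A^n$ functions, each with at most $W_{t-1}(nZ)$ pieces. This gives the first inequality. The second is Proposition 3. ∎

The first inequality alone gives back the number of policy trees. The second lets us reduce the number of summands to $d$ after every step.

**Corollary 6.** Every POMDP satisfies

$$
|\Gamma_T|\ \le\ A^K\binom{Z^m}{D}\binom{DZ}{D}^{T-1-m}. \tag{2}
$$

Moreover,

$$
W_t(n)\le(eAZ)^{dt}\quad\text{for }n\le2Z,\qquad\text{and}\qquad |\Gamma_T|\le A(eAZ)^{d(T-1)}. \tag{3}
$$

*Proof.* Put $n_i=\min\{d,Z^i\}$. For $0\le i\le T-2$, Proposition 5 gives

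$$
W_{T-i}(n_i)\le A^{n_i}\binom{n_iZ}{n_{i+1}}W_{T-i-1}(n_{i+1}).
$$

Indeed, either $n_{i+1}=n_iZ$ and the binomial coefficient is $1$, or $n_{i+1}=d<n_iZ$. Also $W_1(n_{T-1})\le A^{n_{T-1}}$. The coefficient equals $1$ when $i+1<m$, equals $\binom{Z^m}{D}$ when $i+1=m$, and equals $\binom{DZ}{D}$ when $i+1>m$. Multiplying proves (2).

Since $\binom{dZ}{d}\le(eZ)^d$, the same recursion gives $W_t(d)\le A^d(eAZ)^{d(t-1)}$ for $t\ge1$. We have $W_t(n)\le n^dW_t(d)$ for every $n\ge1$, which proves the first part of (3). The second part follows from $|\Gamma_T|\le A\,W_{T-1}(Z)$. ∎

### 3.3 A Matching Construction

Define $G_1=A$ and $G_{t+1}=A\big(Z(G_t-1)+1\big)$. Explicitly,

$$
G_t=1+(A-1)\frac{(AZ)^t-1}{AZ-1}.
$$

**Proposition 7.** Let $q=\big\lfloor Z/\lceil D/Z^{m-1}\rceil\big\rfloor$. Then

$$
N(S,A,Z,T)\ \ge\ A^{(Z^m-1)/(Z-1)}\,\big(q(G_{T-m}-1)+1\big)^D .
$$

The construction has $D$ numbered states and one reference state. During the first $m$ steps, a numbered state emits the digits of its number, while the reference state emits noise. This splits the value function into $D$ one-dimensional problems with independent arguments. In each of them, every further step places $AZ$ disjoint copies of the existing breakpoints side by side. The splitting is in the spirit of the one-step examples of Littman et al. (1995). Repeated copying is also the mechanism behind the region counts of Montúfar et al. (2014).

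Combining the two bounds gives our main result.

**Corollary 8.** For all $S,A,Z\ge2$ and $T\ge1$, the number $N=N(S,A,Z,T)$ satisfies

$$
A^K\max\Big\{1,\frac{Z^{T-1}}{8D}\Big\}^D\ \le\ N\ \le\ A^K\Big(\frac{Z^{T-1}}{D}\Big)^De^{D(T-m)}. \tag{4}
$$

Furthermore:

1. $\ln N$ lies between $\frac14$ and $\frac52$ times $K\ln A+D\ln(Z^{T-1}/D)$.
2. For fixed $S$ and $T$, and $Z\ge S-1$, we have $N=\Theta\big(A(AZ)^{(S-1)(T-1)}\big)$.
3. For fixed $S,A,Z$, every limit point of $N^{1/T}$ as $T\to\infty$ lies between $(AZ)^{S-1}$ and $(eAZ)^{S-1}$.
4. If $S=2$, then $N=G_T$.
5. If $S>Z^{T-1}$, then $N=A^{(Z^T-1)/(Z-1)}$.

Thus the classical bound is attained when the number of states is exponential in the horizon. By (3), doubly exponential growth requires exponentially many states.

**Example 9.** Take three states, two actions and two observations. Proposition 7 and (2) give $2G_{T-1}^2\le N\le2^{2T-1}6^{T-2}$ for $T\ge2$.

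| $T$ | Lower bound | Upper bound | Policy trees |
|---|---|---|---|
| 5 | 14,792 | 110,592 | $2^{31}$ |
| 10 | $\approx1.5\cdot10^{10}$ | $\approx8.8\cdot10^{11}$ | $2^{1023}$ |
| 20 | $\approx1.7\cdot10^{22}$ | $\approx5.6\cdot10^{25}$ | $2^{1048575}$ |

### 3.4 Stationary Models

The POMDP in Proposition 7 changes from step to step and depends on $T$. The next result shows that nearly the same growth occurs in one fixed model.

**Proposition 10.** For all $S\ge4$ and $A,Z\ge2$, there is a stationary POMDP with rational probabilities and rewards such that, for every $\gamma\in(0,1]$ and every $T\ge S-3$,

$$
|\Gamma_T|\ \ge\ (AZ)^{(S-3)(T-S+3)} .
$$

## 4 Consequences for Planning

### 4.1 Running Time

We count arithmetic operations and comparisons on real numbers. We use two known results, both for fixed dimension. A linear program with $n$ constraints can be solved in $O(n)$ operations (Megiddo, 1984). An arrangement of $n$ hyperplanes can be preprocessed in polynomially many operations so that the face containing a query point is found in $O(\log n)$ operations (Chazelle, 1993).

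Incremental pruning (Cassandra et al., 1997) evaluates (1) by adding one observation at a time and removing unnecessary vectors after each addition. The bound (3) covers all of its intermediate sums.

**Corollary 11.** For fixed $S$, incremental pruning computes $\Gamma_T$ in $(AZ)^{O(ST)}$ operations.

When only one initial belief matters, the standard exact method traverses the tree of action and observation sequences. Precomputing the last steps gives a polynomial saving.

**Corollary 12.** For every $S$ there are $\delta>0$ and $T_0$ with the following property. For all $A,Z\ge2$ and $T\ge T_0$, the value $V_T(b)$ and an optimal first action at a given belief $b$ can be computed in $O\big((AZ)^{(1-\delta)T}\big)$ operations.

### 4.2 Decision Boundary

An optimal policy could conceivably be much simpler than its value function. Say that a set of hyperplanes *describes the first decision* if, on each region into which they cut the open belief simplex, some fixed action is optimal throughout.

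**Corollary 13.** The first decision of every POMDP is described by at most $\binom A2(eAZ)^{(S-1)(T-1)}$ hyperplanes. Conversely, some POMDP with $S+1$ states and horizon $T+1$ needs at least $N(S,A,Z,T)$ hyperplanes.

The upper bound uses the fact that the regions of a difference of two convex functions are counted by the pieces of their sum, as in Piwek et al. (2023).

## 5 Discussion

The number of $\alpha$-vectors grows at most singly exponentially in the horizon, with a worst-case base between $(AZ)^{S-1}$ and $(eAZ)^{S-1}$. The reason is that, although the tree of observations keeps branching, the count needs to follow only $S-1$ branches at a time.

**Limitations and extensions.** (1) For $3\le S\le Z^{T-1}$ we do not determine $N$ exactly. (2) The stationary lower bound has exponent $S-3$ where the upper bound has $S-1$. (3) The lower bounds concern exact representation. Their pieces can be very small, so they do not limit approximate planning. (4) The upper bound uses only the form of the functions in Definition 4. It therefore also applies to a fully observable MDP with $d+1$ objectives and at most $Z$ successors per state and action. From a given start state, $A(eAZ)^{d(T-1)}$ policies suffice to optimize every nonnegative weighting of the objectives, regardless of the number of states.

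**The exact growth rate.** For two states the base is exactly $AZ$. For more states, (2) leaves it between $(AZ)^d$ and $A^d\binom{dZ}{d}$. The difference comes from labels in Proposition 3 that select several children of the same node. Whether such labels can raise the exponential rate remains open.

## Appendix

We write $\mathbf e_s$ for the unit vector of state $s$. Both lower bounds use the following observation. Since $V_T$ is a maximum of $|\Gamma_T|$ linear functions on $\mathbb R_{\ge0}^S$, its composition with any affine map into $\mathbb R_{\ge0}^S$ has at most $|\Gamma_T|$ pieces.

### Proof of Proposition 7

Take $\gamma=1$ and use the states $*,0,1,\dots,D-1$. Any remaining states receive no initial mass and are never entered. Number the actions $0,\dots,A-1$.

For $0\le i\le T-1$, put

$$
\kappa_i=\lceil D/Z^i\rceil,\qquad p_i=\min\{\kappa_i,Z\},\qquad q_i=\lfloor Z/p_i\rfloor .
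$$

Then $\kappa_0=D$ and $\kappa_{T-1}=1$. For $i\le T-2$ we have $\kappa_{i+1}=\lceil\kappa_i/p_i\rceil$, and at least one of $q_i=1$ and $\kappa_{i+1}=1$ holds.

Define $L_i(k)$ for $1\le k\le\kappa_i$ by $L_{T-1}(1)=A$ and

$$
L_i(k)=A\prod_{g=0}^{\min\{k,p_i\}-1}\Big(q_i\big(L_{i+1}(k_g)-1\big)+1\Big), \tag{5}
$$

where $k_g$ is the number of $j\in\{0,\dots,k-1\}$ with $j\equiv g\pmod{p_i}$. Note that $1\le k_g\le\kappa_{i+1}$.

**Claim.** For every $i$ and every $\delta>0$, there are a POMDP of horizon $T-i$, with value function $V$, and an interval $J=(\theta,(1+\delta)\theta)$ with $\theta>0$, such that the following holds. For every $1\le k\le\kappa_i$, the function

$$
v(u_0,\dots,u_{k-1})=V\Big(\mathbf e_*+\sum_{j<k}u_j\mathbf e_j\Big)
$$

has at least $L_i(k)$ pieces on $J\times(0,\infty)^{k-1}$.

We use downward induction on $i$. Any affine function of $u_0$ can be realized as an immediate reward, by paying its slope in state $0$, its intercept in state $*$, and zero elsewhere. For $i=T-1$, choose $A$ affine functions whose maximum has $A$ pieces on $(1,1+\delta)$.

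Now let $i<T-1$, and write $p=p_i$ and $n=q_i$.

*Parameters.* Choose $\tau\in(0,1/A)$ with $(1+\tau)/(1-A\tau)\le1+\delta$. Choose positive numbers $\rho_1<\dots<\rho_n$ that sum to $1$ and satisfy $\rho_n/\rho_1<1+\tau$. Then choose $\delta'>0$ so small that

$$
1+\delta'<\rho_{l+1}/\rho_l\quad(1\le l<n),\qquad\qquad \eta:=(1+\delta')\rho_n/\rho_1-1<\tau .
$$

Apply the claim for $i+1$ and $\delta'$, obtaining $V'$, $v'$ and $J'=(\theta',(1+\delta')\theta')$. The intervals $J'/\rho_l$ are pairwise disjoint and lie in

$$
H=(\sigma,(1+\eta)\sigma),\qquad \sigma=\theta'/\rho_n .
$$

Finally, put $c_a=a\tau\sigma/(\sigma+Z)\in[0,1)$.

*The new first step.* Name $pn\le Z$ of the observations by pairs $(g,l)$, with $0\le g<p$ and $1\le l\le n$.

- Under action $a$, numbered states stay where they are. State $*$ moves to $0$ with probability $c_a$ and otherwise stays.
- State $*$ emits a uniformly random observation. State $j$ emits $(j\bmod p,\ l)$ with probability $\rho_l$.
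- State $j$ is then renamed $\lfloor j/p\rfloor$, and the model of $V'$ takes over.

The renaming needs no extra step. If $\Pi$ is its stochastic matrix, we replace the rewards $r$ and transitions $P$ in the first step of the later model by $\Pi r$ and $\Pi P$. Its value function then becomes $b\mapsto V'(b\Pi)$.

*The continuation value.* Fix $k\le\kappa_i$ and an action $a$. Put

$$
y=\frac{Z}{1-c_a}\,(u_0+c_a,\ u_1,\dots,u_{k-1}),\qquad y^{(g)}=(y_g,y_{g+p},y_{g+2p},\dots)\in\mathbb R^{k_g}.
$$

After observation $(g,l)$ with $g<\min\{k,p\}$, and after renaming, the unnormalized belief is

$$
\frac{1-c_a}{Z}\Big(\mathbf e_*+\rho_l\sum_{j<k_g}y_{g+pj}\,\mathbf e_j\Big).
$$

After any other observation it is $\frac{1-c_a}{Z}\mathbf e_*$. Hence the continuation value of action $a$ is

$$
F_a(u)=\text{const}+\frac{1-c_a}{Z}\sum_{g<\min\{k,p\}}h\big(y^{(g)}\big),\qquad h(x)=\sum_{l=1}^nv'(\rho_lx).
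$$

In $k_g$ variables, $h$ has at least $n(L_{i+1}(k_g)-1)+1$ pieces on $H\times(0,\infty)^{k_g-1}$. If $n=1$, this is the induction hypothesis. If $n>1$, then $k_g=1$, and the $l$-th summand has at least $L_{i+1}(1)-1$ breakpoints in $J'/\rho_l$. These intervals are disjoint, and breakpoints of convex functions cannot cancel in a sum.

Let $I_a$ be the interval of those $u_0$ for which $y_0\in H$. Its left endpoint is

$$
(1-c_a)\sigma/Z-c_a=(1-a\tau)\sigma/Z,
$$

and its length is at most $\eta\sigma/Z<\tau\sigma/Z$. The intervals $I_a$ therefore have pairwise disjoint closures. They all lie in $J=(\theta,(1+\delta)\theta)$, where $\theta=(1-A\tau)\sigma/Z$.

The map $u\mapsto y$ is an affine bijection from $I_a\times(0,\infty)^{k-1}$ onto $H\times(0,\infty)^{k-1}$. After the coordinates are grouped, the latter set contains $\prod_g\big(H\times(0,\infty)^{k_g-1}\big)$. The blocks $y^{(g)}$ are disjoint, so their piece counts multiply. Thus $F_a$ has at least $L_i(k)/A$ pieces on $I_a\times(0,\infty)^{k-1}$.

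*The rewards.* Take a convex piecewise-affine function of $u_0$ with one breakpoint in each gap between consecutive intervals $I_a$, and no other breakpoints. Let $\ell_a$ be its piece over $I_a$. The slopes of the $\ell_a$ are distinct, and $\ell_a>\ell_{a'}$ on $I_a$ whenever $a'\ne a$. Give action $a$ the immediate reward $C\ell_a(u_0)$, so that

$$
v=\max_a\,(C\ell_a+F_a).
$$

For every $k$, every $a$, and every piece $\varphi$ of $F_a$ counted above, choose a point in its cell. There are finitely many such points, and the $F_a$ do not depend on $C$. For large $C$, action $a$ is therefore strictly optimal near each of its points, so $C\ell_a+\varphi$ is a piece of $v$. For large $C$, pieces from different actions are also distinct, since their slopes in $u_0$ differ. This gives $L_i(k)$ pieces and proves the claim.

*Evaluating the recursion.* For $i\ge m$ we have $p_i=1$ and $q_i=Z$, so (5) gives $L_m(1)=G_{T-m}$. If $m=0$, then $D=q=1$ and we are done.

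Suppose $m\ge1$. For $i\le m-2$ we have $p_i=Z$ and $q_i=1$, while $q_{m-1}=q$. Unroll (5) from $L_0(D)$. At depth $i<m$ there is one factor $A$ for each residue class of $\{0,\dots,D-1\}$ modulo $Z^i$. All $Z^i$ classes are nonempty, because $D>Z^{m-1}$. At depth $m-1$ the classes split into $D$ singletons, and each contributes the factor $q(G_{T-m}-1)+1$. Hence

$$
|\Gamma_T|\ge L_0(D)=A^{(Z^m-1)/(Z-1)}\big(q(G_{T-m}-1)+1\big)^D .\qquad∎
$$

### Proof of Corollary 8

Applying $\binom nk\le(en/k)^k$ to (2) gives the upper bound in (4).

For the lower bound, note that $G_t\ge A^t$ and $G_t-1\ge\frac12A^tZ^{t-1}$. We have $1\le\lceil D/Z^{m-1}\rceil\le Z$ and $\lceil D/Z^{m-1}\rceil\le2D/Z^{m-1}$. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, it follows that $q\ge\max\{1,Z^m/(4D)\}$. Therefore

$$
q(G_{T-m}-1)+1\ \ge\ A^{T-m}\max\Big\{1,\frac{Z^{T-1}}{8D}\Big\}.
$$

Substituting in Proposition 7 gives the lower bound in (4).

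Item 1 follows from (4), using $D(T-m)\le K\le\frac32K\ln A$ and $D\ln8\le3K\ln A$.

For item 2, the case $T=1$ is $N=A$. If $T\ge2$ and $Z\ge d$, then $D=d$ and $K=1+d(T-1)$, and (4) applies.

For item 3, we have $D=d$ and $K=dT-O(1)$ for large $T$.

For item 4, the belief simplex is an interval. A sum of $Z$ functions with at most $G_t$ pieces each then has at most $Z(G_t-1)+1$ pieces. By induction, every member of $\mathcal F_t$ has at most $G_t$ pieces. Proposition 7 with $D=1$ gives equality.

For item 5, we have $D=Z^{T-1}$ and $m=T-1$. Both (2) and the lower bound in (4) then equal $A^K$, where $K=(Z^T-1)/(Z-1)$. ∎

### Proof of Proposition 10

Let $k=S-3$. The states are $+,-,*,1,\dots,k$, the actions are $1,\dots,A$, and the observations are $0,\dots,Z-1$. Put

$$
\varepsilon=\frac1{10A},\qquad \lambda_o=4(A+1)(2A+2)^o,\qquad \Lambda=\sum_o\lambda_o,\qquad \mu=\frac{\varepsilon}{\Lambda}.
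$$

The model under action $a$ is given in the table. Its probabilities are valid because $Z\mu\le\varepsilon$ and $\varepsilon a\le\frac1{10}$.

| State | Reward | Next state | Observation on arrival |
|---|---|---|---|
| $+$ | $a$ | $\pm$ with probability $(1\pm\varepsilon)/2$ | $o$ with probability $\lambda_o/\Lambda$ |
| $-$ | $-a$ | $\pm$ with probability $(1\mp\varepsilon)/2$ | $o$ with probability $\lambda_o/\Lambda$ |
| $*$ | $-a^2/2$ | $*$ with probability $Z\mu$, and $\pm$ with probability $(1-Z\mu\mp\varepsilon a)/2$ | uniform |
| $1$ | $a$ | as from $+$ | $0$ |
| $j\ge2$ | $0$ | $j-1$ | $0$ |

*The recursion.* For a belief $b$, put $u=b_++b_1-b_-$ and $w=(w_2,\dots,w_k)=(b_2,\dots,b_k)$. Write $\bar w=(w_3,\dots,w_k,0)$. If $k=1$, both vectors are empty and we set $w_2=0$.

The expected reward is $au-a^2b_*/2$. After action $a$ and observation $o$, the unnormalized belief has

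$$
u'=\mu\lambda_o(u-ab_*)+\mathbf 1_{o=0}\,w_2,\qquad b_*'=\mu b_*,\qquad w'=\mathbf 1_{o=0}\,\bar w .
$$

By induction, $V_t$ depends only on $(u,b_*,w)$. Let $v_t(u,w)$ be its value when $b_*=1$. By homogeneity,

$$
v_{t+1}(u,w)=\max_a\Big\{au-\frac{a^2}2+\Phi_t(u-a,w)\Big\},
$$

where

$$
\Phi_t(x,w)=\gamma\mu\,v_t\Big(\lambda_0x+\frac{w_2}{\mu},\ \frac{\bar w}{\mu}\Big)+\gamma\mu\sum_{o\ge1}v_t(\lambda_ox,0).
$$

All of these functions are convex.

*The optimal action.* If $v_t$ is $2A$-Lipschitz in its first argument, then $\Phi_t$ is Lipschitz in $x$ with constant $2A\mu\Lambda=\frac15$. Hence $v_{t+1}$ is Lipschitz in $u$ with constant $A+\frac15\le2A$. Since $v_0=0$, these bounds hold for all $t$.

Suppose $|u-a|\le\frac14$. The immediate reward of $a$ exceeds that of any $a'\ne a$ by

$$
(a-a')(u-a)+\tfrac12(a-a')^2\ \ge\ \tfrac14|a-a'| .
$$

The continuation values differ by at most $\frac15|a-a'|$. So $a$ is the unique optimal action, for every $t$ and $w$.

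*One variable.* Let $J=(\frac12,A+1)$ and $I_{a,o}=a+J/\lambda_o$. These $AZ$ intervals are pairwise disjoint, and $I_{a,o}\subseteq(a,a+\frac14)\subset J$. For $1\le j\le k$, let $n_t(j)$ be the number of pieces of $v_t$ as a function of $(u,w_2,\dots,w_j)\in J\times(0,\infty)^{j-1}$, with the remaining coordinates set to zero.

The function $v_1(\cdot,0)$ has $A-1\ge1$ breakpoints in $J$. On $I_{a,o}$, the function $v_{t+1}(\cdot,0)$ is the sum of $\gamma\mu\,v_t(\lambda_o(u-a),0)$ and a convex function. Every breakpoint of $v_t(\cdot,0)$ in $J$ thus produces a breakpoint in every $I_{a,o}$. Hence

$$
n_t(1)\ge(AZ)^{t-1}\qquad(t\ge1). \tag{6}
$$

*Several variables.* Let $j\ge2$, and restrict $v_{t+1}$ to $I_{1,1}\times(0,\infty)^{j-1}$, where action $1$ is optimal. Make the invertible affine change of variables

$$
y=\lambda_1(u-1),\qquad y'=\Big(\lambda_0(u-1)+\frac{w_2}\mu,\ \frac{w_3}\mu,\dots,\frac{w_j}\mu\Big).
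$$

Here $y$ ranges over $J$, and $\lambda_0(u-1)=y/(2A+2)<\frac12$. The image therefore contains the product $J\times\big(J\times(0,\infty)^{j-2}\big)$. On this product, $v_{t+1}$ is the sum of $\gamma\mu\,v_t(y,0)$, of $\gamma\mu\,v_t(y',0)$, and of a convex function, where the zeros fill the remaining coordinates. Proposition 2 gives

$$
n_{t+1}(j)\ge n_t(1)\,n_t(j-1).
$$

Iterating bounds $n_T(k)$ below by a product of $k$ factors $n_t(1)$, each with $t\ge T-k+1$. By (6), $|\Gamma_T|\ge n_T(k)\ge(AZ)^{k(T-k)}$. ∎

### Proof of Corollary 11

Put $B=(eAZ)^{dT}$. By (3), every $\Gamma_t$ with $t\le T$ and every pruned partial sum over observations has at most $B$ elements. Each list to be pruned is either a Minkowski sum of two sets of size at most $B$, or a union of $A\le B$ such sets. It therefore has at most $B^2$ elements. There are $O(TAZ)$ such lists.

After duplicates are removed, a vector is needed exactly when it strictly exceeds all the others at some belief. One linear program with $S+1$ variables and $O(B^2)$ constraints decides this. For fixed $S$, the total cost is $O(TAZ\,B^4)=(AZ)^{O(ST)}$. ∎

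### Proof of Corollary 12

For some $t\ge1$, compute $\Gamma_t$. Preprocess the hyperplanes $\alpha\cdot b=\alpha'\cdot b$, for distinct $\alpha,\alpha'\in\Gamma_t$, for point location. Store a maximizing vector for each face of the arrangement. By (3) and Corollary 11, all of this costs at most $(AZ)^{Ct}$ operations for some $C=C(S)$. Afterwards, $V_t$ can be evaluated at any belief in $O(t\log(AZ))$ operations.

Now expand (1) from $b$ to depth $T-t$, and evaluate $V_t$ at the $(AZ)^{T-t}$ leaves. For $T\ge C+1$, take $t=\lfloor T/(C+1)\rfloor$. Then $Ct\le T-t$ and $t\ge T/(2C+2)$. The total cost is

$$
O\big((AZ)^{T-t}\,t\log(AZ)\big)=O\big((AZ)^{T-t/2}\big),
$$

so $\delta=1/(4C+4)$ works. ∎

### Proof of Corollary 13

Fix actions $a\ne a'$. Consider the pairs $(\alpha,\alpha')$ of pieces of $Q_{T,a}$ and $Q_{T,a'}$ whose cells meet. By Proposition 2 and (3), their number is

$$
\#(Q_{T,a}+Q_{T,a'})\le W_{T-1}(2Z)\le(eAZ)^{d(T-1)}.
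$$

For each such pair with $\alpha\ne\alpha'$, take the hyperplane $(\alpha-\alpha')\cdot b=0$.

The sign of $Q_{T,a}-Q_{T,a'}$ is locally constant away from these hyperplanes. Where the difference is nonzero, this follows from continuity. Suppose it vanishes at a point $b$ that lies on none of the hyperplanes. Every pair whose common cell has $b$ in its closure satisfies $(\alpha-\alpha')\cdot b=0$, and hence $\alpha=\alpha'$. So the difference vanishes near $b$. Taking all pairs of actions proves the upper bound.

For the converse, take an undiscounted POMDP with positive rewards and $|\Gamma_T|=N(S,A,Z,T)$. Add an absorbing state $\dagger$ with reward zero. Then add a new first step with an uninformative observation. In this step, action $1$ pays nothing and leaves the state unchanged. Every other action pays $1$ in state $\dagger$ and $0$ elsewhere, and moves to $\dagger$.

At the belief $(b,b_\dagger)$, action $1$ has value $V_T(b)>0$, and every other action has value $b_\dagger$. For each $\alpha\in\Gamma_T$, action $1$ thus changes from uniquely optimal to suboptimal across a relatively open part of the hyperplane $b_\dagger=\alpha\cdot b$. These $|\Gamma_T|$ hyperplanes are distinct, and every finite set that describes the first decision must contain all of them. ∎
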